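# A square-root law for the robustness of equilibria in aggregative games with heterogeneous agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples of an uncertain coupling constraint are needed before the variational equilibria of an $N$-agent game violate an unseen sample with probability at most $\epsilon$. When the uncertain coefficients are agent-specific, the available distribution-free bounds are of order $N/\epsilon$. We show that heterogeneity of the agents replaces $N$ by its square root. Consider a quadratic aggregative game with bounded data and $m$ affine coupling constraints per sample, which some profile satisfies with a slack proportional to $N$. Let the linear cost coefficients have independent Gaussian components of fixed variance. Then, at any fixed confidence over the costs and the samples, $O\big(\epsilon^{-1}(\sqrt{N\ln(m/\epsilon)}+\ln(m/\epsilon))\big)$ samples suffice for every variational equilibrium. This holds for any distribution of the uncertainty and needs no monotonicity. It follows from a theorem that also covers a class of nonlinear games with smooth convex constraints. For large $N$, $\epsilon\le1/100$ and $\ln(m/\epsilon)\le N^{1/4}$, the order is optimal among all data-driven rules that are no more conservative than the robust solution. An example shows that order $N/\epsilon$ is necessary if the agents are identical, or if non-variational equilibria are admitted.

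## I. Introduction

Generalized Nash equilibrium problems (GNEPs) describe selfish agents that share limited resources [1]. In charging, demand response and traffic applications the game is aggregative and the number $N$ of agents is very large [2]. The shared constraints are usually known only through data. The scenario approach [3], [4] enforces them on $K$ observed realizations, and bounds the probability that the resulting decision violates the next one.

The theory for games has developed in two directions. *A-priori* bounds fix $K$ before the data are seen. Paccagnan and Campi [5] proved such a bound for variational inequalities with a unique solution. It requires $K$ of order $n/\epsilon$, where $n\ge N$ is the dimension of the strategy profile, and this is exact for worst-case convex programs [4]. *A-posteriori* bounds count the samples that support the computed decision [8], [9]. Fabiani, Margellos and Goulart [6], [7] used them to certify the whole set of variational generalized Nash equilibria (v-GNE) of a monotone game. They observed that this set needs no more support samples than the feasible set. Their results do not say how many fewer it needs, and hence how much data a large population requires.

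The dependence on $N$ can be removed when the uncertainty acts through a quantity of fixed dimension, such as the average strategy [10], [11]. This does not cover the constraints $\sum_iA_i(\delta)x_i\le b(\delta)$ of [6], in which every agent has its own uncertain coefficients. Dimension-free bounds are also available after tightening the constraints by a margin [12], but tightening changes the equilibria.

We leave the game as it is and use a feature that large populations already have: agents differ in their preferences. As in smoothed analysis [13], we let the linear cost coefficients be random, while the distribution of the constraints remains arbitrary. Our contributions are the following.

- We prove an a-priori certificate that holds simultaneously for all v-GNE. For the quadratic aggregative games of [6], with bounded data, a Slater slack proportional to $N$ and Gaussian heterogeneity, it needs about $\sqrt{N\ln(m/\epsilon)}/\epsilon$ samples. No uniqueness, monotonicity or non-degeneracy is assumed (§III).
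- Under the same conditions, only about $\sqrt{N\ln(mK)}$ sampled constraints carry a positive price. In monotone games this bounds a priori the support subsample that [6] has to enumerate (§III).
- We prove a matching lower bound, for large $N$, $\epsilon\le1/100$ and $\ln(m/\epsilon)\le N^{1/4}$. It applies to every rule that is no more conservative than the robust solution (§IV).
- We show that both the heterogeneity and the common price that defines a v-GNE are needed (§V).

To our knowledge, no earlier distribution-free bound for the unmodified scenario game is sublinear in $N$ under such constraints.

The proof has one main idea. If we multiply all prices by $1+\eta$ and compensate through the linear costs, the equilibrium does not move, but volume in the space of costs grows by $(1+\eta)^s$, where $s$ is the number of priced constraints. This factor offsets the probability that those constraints survive a random thinning of the sample. The remaining samples then act as a test set.

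Several tools are borrowed. Thinning goes back to Clarkson and Shor [18], and we round prices by Maurey's empirical method [17]. The mixtures of shifted densities in Lemma 4 are familiar from universal coding; see [16]. Active constraints under Gaussian data have been counted through Stein's identity [14], and random objectives were used in [15] to reach vertices at which many box constraints bind.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. $DF$ is the Jacobian matrix of $F$, $\mathbf 1$ is the all-ones vector, and $1[\cdot]$ is an indicator. A point $x\in\mathcal Y$ solves $\mathrm{VI}(\mathcal Y,T)$ if $T(x)^\top(x'-x)\ge0$ for all $x'\in\mathcal Y$. All sets we integrate over are Borel sets or their projections, and hence universally measurable.

## II. Mathematical setup and problem statement

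We introduce the game, its sampled version, and the facts about prices that we need.

### A. Aggregative game formulation

Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty polytope $\mathcal X_i$ contained in the unit ball of $\mathbb R^{n_i}$. Put $n:=\sum_in_i$ and $\mathcal X:=\prod_i\mathcal X_i=\{x\mid Hx\le h\}$. The costs are
$$J_i(x):=f_i(x)+q_i^\top x_i,$$
where $f_i$ is twice continuously differentiable and convex in $x_i$. The game mapping is $F+q$, with $F:=\mathrm{col}((\nabla_{x_i}f_i)_i)$ and $q:=\mathrm{col}((q_i)_i)$. Our main example is the quadratic aggregative game of [6],
$$f_i(x)=\tfrac12x_i^\top Q_ix_i+\tfrac1N\textstyle\sum_{j\ne i}x_i^\top C_{i,j}x_j. \tag{1}$$

The uncertain parameter $\delta$ has an unknown distribution $\mathbb P$ on a Borel subset $\Delta$ of a Euclidean space. It determines the coupling constraints
$$\mathcal X_\delta:=\{x\mid g_r(x,\delta)\le0,\ r=1,\dots,m\}.$$
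Each $g_r$ is Borel, and is convex and twice continuously differentiable in $x\in\mathbb R^n$.

**Standing Assumption 1.** For all $r$, $\delta$ and $x\in\mathcal X$, $\|\nabla g_r(x,\delta)\|\le\sqrt N$. There are $\bar x\in\mathcal X$ and $\rho>0$ such that $g_r(\bar x,\delta)\le-\rho N$ for all $r$ and $\delta$. □

The first condition holds if each agent has coefficients of norm at most one. The second says that some profile leaves a fixed amount of capacity per agent.

**Standing Assumption 2.** The vector $q$ is independent of the samples of $\delta$. It has a positive density $\varphi$ such that $\ln\varphi+\|\cdot\|^2/(2\sigma^2)$ is convex, for some $\sigma>0$. □

This holds if $q=\bar q+\sigma\zeta$, with $\zeta$ standard Gaussian and $\bar q$ any vector independent of $\zeta$, because log-Laplace transforms are convex. We use the assumption only through Jensen's inequality: for every $v$ and every centred, square-integrable random vector $\xi$,
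$$\mathbb E\ln\varphi(v+\xi)\ge\ln\varphi(v)-\mathbb E\|\xi\|^2/(2\sigma^2). \tag{2}$$

**Standing Assumption 3.** There are $\mu,\gamma,\kappa\ge0$, a matrix $B$ with $\|B\|_F\le\gamma\sigma$, and a splitting $F=F_0+G$ into $\mathcal C^1$ maps such that, for all $x\in\mathcal X$:

(i) $DF_0(x)+DF_0(x)^\top\succeq2\mu I$;

(ii) $\|DG(x)\|_*\le\gamma\mu$ and $G(x)\in\{Bz\mid\|z\|\le1\}$;

(iii) $\nabla^2g_r(x,\delta)\preceq\kappa\mu I$ for all $r$ and $\delta$. □

Thus $\gamma$ measures the non-monotone part of the interaction, and $\kappa$ the curvature of the constraints. If $DF+DF^\top\succeq0$ and the constraints are affine, we may take $\mu=\gamma=\kappa=0$. For (1) we will find $\gamma=O(\sqrt N)$, whether or not the game is monotone.

### B. Scenario-based GNEP

Let $\delta_K=(\delta^{(k)})_{k\in\mathcal K}$, $\mathcal K:=\{1,\dots,K\}$, be independent samples from $\mathbb P$. For $\mathcal T\subseteq\mathcal K$ put $\mathcal X_{\mathcal T}:=\mathcal X\cap\bigcap_{k\in\mathcal T}\mathcal X_{\delta^{(k)}}$. A profile in $\mathcal X_{\mathcal K}$ is a GNE if no agent can lower its cost by a unilateral move within $\mathcal X_{\mathcal K}$. The set $\Omega_K$ of v-GNE is the solution set of $\mathrm{VI}(\mathcal X_{\mathcal K},F+q)$. It is nonempty [20, Cor. 2.2.5].

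**Definition 1.** The violation probabilities of a profile $x$ and of a set $\Omega$ are
$$V(x):=\mathbb P\{\delta\mid x\notin\mathcal X_\delta\},\qquad V(\Omega):=\mathbb P\{\delta\mid\Omega\not\subseteq\mathcal X_\delta\}.\qquad\square$$

A v-GNE remains one after a sample $\delta$ is added exactly when it lies in $\mathcal X_\delta$. So $V(x)$ is also the probability of losing the equilibrium $x$. We seek the number of samples that ensures $V(x)\le\epsilon$ for all $x\in\Omega_K$.

### C. Characterization of v-GNE by prices

Write all constraints as $c_l(x)\le0$, $l\in\mathcal C$, in a fixed order. Let $\mathcal C_1\subset\mathcal C$ index the $mK$ sampled constraints; the others are the rows of $Hx\le h$. For $x\in\mathcal X_{\mathcal K}$ and $v\in\mathbb R^n$ define
$$\mathcal Y(x,v):=\Big\{y\in\mathbb R^{\mathcal C}_{\ge0}\ \Big|\ \textstyle\sum_ly_l\nabla c_l(x)=v,\ \ y_lc_l(x)=0\ \forall l\Big\}.$$
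The *price vector* $\lambda$ of a multiplier $y$ is its restriction to $\mathcal C_1$. By Slater's condition [19, Th. 28.2], $x\in\Omega_K$ if and only if $\mathcal Y(x,-F(x)-q)\ne\emptyset$. Let $\Omega_K^\Lambda$ be the set of v-GNE that have a multiplier with $\|\lambda\|_1\le\Lambda$.

**Lemma 1.** If $\max_{x\in\mathcal X}\|F(x)+q\|\le L\sqrt N$, then $\Omega_K=\Omega_K^\Lambda$ for $\Lambda=2L/\rho$. □

*Proof.* Let $y$ be a multiplier of $x\in\Omega_K$. Convexity and complementarity give $y_l\nabla c_l(x)^\top(\bar x-x)\le y_lc_l(\bar x)$ for all $l$. Summing over $l$, we get
$$\rho N\|\lambda\|_1\le(F(x)+q)^\top(\bar x-x)\le2LN.\qquad\blacksquare$$

Multipliers need not be unique. We call *canonical* the element of a nonempty $\mathcal Y(x,v)$ that lexicographically minimizes $(\|\lambda\|_1,y_1,y_2,\dots)$. It exists and is unique, because $\mathcal Y(x,v)$ is a polyhedron in the nonnegative orthant. Its support is called a *basis at $x$*. For $x\in\Omega_K$, let $s(x)$ be the number of positive prices in its canonical multiplier.

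**Lemma 2.** Let $S$ be a basis at $x$. Then the gradients $\nabla c_l(x)$, $l\in S$, are linearly independent. Moreover, every $y\ge0$ with support $S$ is the canonical element of $\mathcal Y(x,\sum_ly_l\nabla c_l(x))$. □

*Proof.* At a multiplier with support $S$, the feasible directions are the vectors $d$ that satisfy $\sum_ld_l\nabla c_l(x)=0$, vanish on inactive constraints, and are nonnegative outside $S$. The multiplier is canonical if and only if no such $d$ makes $(\sum_{l\in\mathcal C_1}d_l,d_1,d_2,\dots)$ lexicographically negative. This condition depends only on $x$ and $S$, which proves the second claim. A linear dependence within $S$ would give two opposite feasible directions, one of them lexicographically negative. ∎

The next fact is classical [21].

**Lemma 3.** Let $T$ be continuous and monotone on a nonempty compact convex set $\mathcal Y\subset\mathbb R^n$. For almost every $v$, $\mathrm{VI}(\mathcal Y,T+v)$ has exactly one solution. □

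*Proof.* Solutions exist, and solutions $x,x'$ for $v,v'$ satisfy $(v-v')^\top(x-x')\le0$. Let $v$ range over a line parallel to the $i$-th axis. The intervals spanned by the $i$-th coordinates of the solutions then have disjoint interiors, so only countably many are nondegenerate. Fubini's theorem concludes the proof. ∎

## III. Probabilistic feasibility for all v-GNE

We first compare the game with a finite family of monotone games that have inflated prices. We then turn the comparison into a certificate. Throughout, $\Lambda>0$ is fixed and
$$\eta:=\frac1{1+2\kappa\Lambda},\qquad R:=\Lambda\sqrt{\frac N{\sigma^2}+2n\kappa^2}.$$
For affine constraints, $\eta=1$ and $R=\Lambda\sqrt N/\sigma$.

### A. A connection with monotone games

Fix the multisample. For $S\subseteq\mathcal C$ put $s(S):=|S\cap\mathcal C_1|$. Let $\mathcal M_S$ be the set of points at which the functions $c_l$, $l\in S$, vanish and have independent gradients. It is a manifold of dimension $n-|S|$. By Lemma 2, the set
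$$\mathcal A_S:=\{(x,y)\mid x\in\mathcal X_{\mathcal K},\ S\text{ is a basis at }x,\ y\in\mathbb R^S_{>0},\ \|\lambda\|_1\le\Lambda\}$$
lies in the $n$-dimensional manifold $\mathcal M_S\times\mathbb R^S$. We extend $y$ by zero outside $S$. On this manifold define
$$\Psi(x,y):=-F(x)-\textstyle\sum_ly_l\nabla c_l(x).$$
The elements of $\Omega_K^\Lambda$ correspond one-to-one to the triples $(S,x,y)$ with $(x,y)\in\mathcal A_S$ and $\Psi(x,y)=q$.

We use the area formula [22, §3.2]. For a $\mathcal C^1$ map $\Psi$ from an $n$-dimensional manifold to $\mathbb R^n$, a Borel set $\mathcal A$ and a Borel function $f\ge0$,
$$\int_{\mathcal A}f\,\mathrm{Jac}\,\Psi=\int_{\mathbb R^n}\ \sum_{a\in\mathcal A\cap\Psi^{-1}(v)}f(a)\,dv, \tag{3}$$
where $\mathrm{Jac}\,\Psi$ is the absolute determinant of the differential.

Fix an integer $p\ge1$. Let $\mathcal W$ be the set of vectors $w\in\mathbb R^{\mathcal C_1}_{\ge0}$ with $\|w\|_1\le\Lambda$ whose entries are multiples of $\Lambda/p$. It has $\binom{mK+p}{p}$ elements. For $w\in\mathcal W$ define
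$$F_w:=F_0-\eta\textstyle\sum_lw_l\nabla c_l,\qquad \Psi_w(x,y):=-F_w(x)-\sum_l\tilde y_l\nabla c_l(x),$$
where $\tilde y$ is $y$ with its prices multiplied by $1+\eta$. Since $\eta\Lambda\kappa\le1/2$, the map $F_w$ is monotone on $\mathcal X$. Also,
$$\Psi_w=\Psi+G+\eta\textstyle\sum_{l\in\mathcal C_1}(w_l-\lambda_l)\nabla c_l. \tag{4}$$

**Lemma 4.** Put $\Theta:=\exp\big(2\gamma+\eta^2R^2/(2p)\big)$. There is a probability density $\psi$ on $\mathbb R^n$, not depending on the samples, such that at every point of every $\mathcal A_S$,
$$(1+\eta)^{s(S)}\varphi(\Psi)\,\mathrm{Jac}\,\Psi\le\Theta\sum_{w\in\mathcal W:\ \mathrm{supp}\,w\subseteq S}\psi(\Psi_w)\,\mathrm{Jac}\,\Psi_w.\qquad\square$$

*Proof.* We first construct $\psi$ so that
$$\psi(v)\ge e^{-\gamma}\varphi(v-G(x))\quad\text{for all }v\in\mathbb R^n,\ x\in\mathcal X. \tag{5}$$
If $\gamma=0$, then $G=0$ on $\mathcal X$ and we take $\psi:=\varphi$. Otherwise put $\psi(v):=\mathbb E\,\varphi(v-B\zeta/\sqrt\gamma)$, with $\zeta$ standard Gaussian. Write $G(x)=Bz$ with $\|z\|\le1$. Shifting $\zeta$ by $\sqrt\gamma z$ gives
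$$\psi(v)=\mathbb E\big[\varphi(v-Bz-B\zeta/\sqrt\gamma)\,e^{-\sqrt\gamma z^\top\zeta-\gamma\|z\|^2/2}\big].$$
By Jensen's inequality and (2), $\ln\psi(v)\ge\ln\varphi(v-Bz)-\|B\|_F^2/(2\gamma\sigma^2)-\gamma/2$. This yields (5).

Next we compute the Jacobians at $(x,y)\in\mathcal A_S$. Let the columns of $Z$ be an orthonormal basis of the tangent space of $\mathcal M_S$ at $x$. Let $a>0$ be the square root of the Gram determinant of $(\nabla c_l(x))_{l\in S}$. Put
$$P:=Z^\top\Big(DF_0+\sum_{l\in\mathcal C_1}\lambda_l\nabla^2c_l\Big)Z,\qquad E_w:=\eta\,Z^\top\sum_{l\in\mathcal C_1}(\lambda_l-w_l)\nabla^2c_l\,Z.$$
The derivatives with respect to $y$ are normal to $\mathcal M_S$, so both differentials are block triangular. Hence
$$\mathrm{Jac}\,\Psi=a\,|\det(P+Z^\top DG\,Z)|,\qquad \mathrm{Jac}\,\Psi_w=(1+\eta)^{s(S)}a\,|\det(P+E_w)|,$$
where an empty determinant equals one. We claim that
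$$\mathrm{Jac}\,\Psi\le e^\gamma a\,|\det P|. \tag{6}$$
If $\mu=0$, then $DG=0$. If $\mu>0$, then $\|P^{-1}\|\le1/\mu$, and (6) follows from $|\det(I+Y)|\le e^{\|Y\|_*}$. In particular, the lemma is trivial when $\det P=0$, so assume $\det P\neq0$.

Now round the prices. Let $w$ be the average of $p$ independent random vectors. Each equals $\Lambda$ times the $l$-th unit vector with probability $\lambda_l/\Lambda$, for $l\in\mathcal C_1$, and is zero otherwise. Then $w\in\mathcal W$, $\mathrm{supp}\,w\subseteq S$ and $\mathbb Ew=\lambda$. The last term in (4) is centred, with second moment at most $\eta^2\Lambda^2N/p$. By (5) and (2),
$$\mathbb E\ln\psi(\Psi_w)\ge\ln\varphi(\Psi)-\gamma-\frac{\eta^2\Lambda^2N}{2p\sigma^2}. \tag{7}$$

Put $Y:=P^{-1}E_w$, which vanishes if $\mu=0$. We have $\mathbb EY=0$ and $\mathbb E\|Y\|_F^2\le\eta^2\Lambda^2n\kappa^2/p$. Also $\|Y\|\le\eta\Lambda\kappa\le1/2$, since $E_w$ is a difference of two positive semidefinite matrices of norm at most $\eta\Lambda\kappa\mu$. For $k\ge2$ we have $|\mathrm{tr}\,Y^k|\le2^{2-k}\|Y\|_F^2$, so the logarithmic series gives $\ln\det(I+Y)\ge\mathrm{tr}\,Y-\|Y\|_F^2$. Therefore
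$$\mathbb E\ln|\det(P+E_w)|\ge\ln|\det P|-\eta^2\Lambda^2n\kappa^2/p. \tag{8}$$

Adding (7) and (8), we see that some realization of $w$ satisfies
$$\psi(\Psi_w)\,|\det(P+E_w)|\ge e^{-\gamma-\eta^2R^2/(2p)}\,\varphi(\Psi)\,|\det P|.$$
Together with (6), this proves the lemma. ∎

For $\mathcal T\subseteq\mathcal K$, let $\mathcal C_{\mathcal T}$ index the local constraints and those of the samples in $\mathcal T$. Suppose that $\mathrm{supp}\,w\subseteq\mathcal C_{\mathcal T}$. Let $x_{w,\mathcal T}(v)$ be the solution of $\mathrm{VI}(\mathcal X_{\mathcal T},F_w+v)$ when it is unique, and $\bar x$ otherwise. This point depends only on the samples in $\mathcal T$.

**Lemma 5.** If $\mathrm{supp}\,w\subseteq\mathcal C_{\mathcal T}$ and $\theta\ge0$ is Borel, then
$$\sum_{S\subseteq\mathcal C_{\mathcal T}}\int_{\mathcal A_S}\theta(x)\,\psi(\Psi_w)\,\mathrm{Jac}\,\Psi_w\le\int\theta(x_{w,\mathcal T}(v))\,1[x_{w,\mathcal T}(v)\in\mathcal X_{\mathcal K}]\,\psi(v)\,dv.\qquad\square$$

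*Proof.* By Lemma 3, it suffices to consider those $v$ for which the solution is unique. Let $S\subseteq\mathcal C_{\mathcal T}$ and $(x,y)\in\mathcal A_S$ satisfy $\Psi_w(x,y)=v$. Then $(x,\tilde y)$ satisfies the KKT conditions of $\mathrm{VI}(\mathcal X_{\mathcal T},F_w+v)$. Hence $x=x_{w,\mathcal T}(v)$, and this point lies in $\mathcal X_{\mathcal K}$. By Lemma 2, $\tilde y$ is the canonical element of $\mathcal Y(x,-F_w(x)-v)$, which determines $S$ and $y$. So at most one triple $(S,x,y)$ is mapped to $v$, and (3) gives the claim. ∎

### B. A-priori probabilistic feasibility guarantees

**Theorem 1.** Let Standing Assumptions 1–3 hold, and fix $\Lambda>0$ and $\epsilon,\beta\in(0,1)$.

(i) Put $\ell:=\ln(1+4m/(\eta\epsilon))$ and suppose that
$$K\ge\frac4\epsilon\left(R\sqrt{2\ell}+\frac{\ell+2\gamma+\ln(1/\beta)}\eta\right). \tag{9}$$
Then, for any $\mathbb P$, with probability at least $1-\beta$ over $(q,\delta_K)$, every $x\in\Omega_K^\Lambda$ satisfies $V(x)\le\epsilon$.

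(ii) Put $\ell_K:=\ln(1+mK)$. For any $K\ge1$ and any fixed multisample, with probability at least $1-\beta$ over $q$, every $x\in\Omega_K^\Lambda$ satisfies
$$s(x)\le2R\sqrt{2\ell_K}+\frac2\eta\big(\ell_K+2\gamma+\ln(e/\beta)\big).\qquad\square$$

*Proof.* For any $b>0$, the binomial theorem gives $|\mathcal W|\le(1+b)^{mK}(1+1/b)^p$. Put $\ell_b:=\ln(1+1/b)$ and choose $p:=\lceil\eta R/\sqrt{2\ell_b}\rceil$. Then
$$\ln(\Theta|\mathcal W|)\le mKb+\eta R\sqrt{2\ell_b}+\ell_b+2\gamma. \tag{10}$$

(i) Let $\theta(x):=1[V(x)>\epsilon]$. Let $\mathcal T$ contain each $k\in\mathcal K$ independently with probability $1/(1+\eta)$. A set $S$ involves at most $s(S)$ samples, so
$$(1+\eta)^{-s(S)}\le\Pr\{S\subseteq\mathcal C_{\mathcal T}\}.$$
Fix the multisample. We apply in turn (3), Lemma 4, this inequality and Lemma 5:
$$\begin{aligned}
\mathbb E_q\sum_{x\in\Omega_K^\Lambda}\theta(x)&=\sum_S\int_{\mathcal A_S}\theta(x)\,\varphi(\Psi)\,\mathrm{Jac}\,\Psi\\
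&\le\Theta\sum_{w\in\mathcal W}\mathbb E_{\mathcal T}\sum_{S:\ \mathrm{supp}\,w\subseteq S\subseteq\mathcal C_{\mathcal T}}\int_{\mathcal A_S}\theta(x)\,\psi(\Psi_w)\,\mathrm{Jac}\,\Psi_w\\
&\le\Theta\sum_{w\in\mathcal W}\mathbb E_{\mathcal T}\,1[\mathrm{supp}\,w\subseteq\mathcal C_{\mathcal T}]\int\theta(x_{w,\mathcal T}(v))\,1[x_{w,\mathcal T}(v)\in\mathcal X_{\mathcal K}]\,\psi(v)\,dv.
\end{aligned}$$

Now average over the multisample. For fixed $w$, $\mathcal T$ and $v$, the point $x_{w,\mathcal T}(v)$ is independent of the samples outside $\mathcal T$. If its violation probability exceeds $\epsilon$, it satisfies all of them with probability at most $(1-\epsilon)^{K-|\mathcal T|}$. Since $\psi$ is a probability density and $\eta\le1$,
$$\mathbb E\sum_{x\in\Omega_K^\Lambda}\theta(x)\le\Theta|\mathcal W|\,\mathbb E_{\mathcal T}(1-\epsilon)^{K-|\mathcal T|}=\Theta|\mathcal W|\Big(1-\frac{\eta\epsilon}{1+\eta}\Big)^K\le\Theta|\mathcal W|\,e^{-\eta\epsilon K/2}.$$
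Take $b:=\eta\epsilon/(4m)$ in (10). Under (9) the right-hand side is at most $\beta$, and Markov's inequality proves (i).

(ii) By (3), Lemma 4, and Lemma 5 with $\mathcal T=\mathcal K$ and $\theta\equiv1$,
$$\mathbb E_q\sum_{x\in\Omega_K^\Lambda}(1+\eta)^{s(x)}\le\Theta|\mathcal W|.$$
Take $b:=1/(mK)$ in (10), and use Markov's inequality together with $\ln(1+\eta)\ge\eta/2$. ∎

We now specialize to the games of [6].

**Corollary 1.** Consider the costs (1) with $n_i\le d$, $0\prec\mu I\preceq Q_i\preceq\bar cI$ and $\|C_{i,j}\|_F\le\bar c$. Let the coupling constraints be affine and satisfy Standing Assumption 1. Let $q=\bar q+\sigma\zeta$, where $\bar q$ is fixed, $\|\bar q_i\|\le\bar c$, and $\zeta$ is standard Gaussian and independent of the samples. There is a constant $C_0$, depending only on $(d,\mu,\bar c,\rho,\sigma)$, such that the following hold for any $\mathbb P$ and $\epsilon,\beta\in(0,1)$.

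(i) If
$$K\ge\frac{C_0}\epsilon\left(\sqrt{N\ln\frac{2m}\epsilon}+\ln\frac{2m}{\epsilon\beta}\right), \tag{11}$$
then, with probability at least $1-\beta$, every $x\in\Omega_K$ satisfies $V(x)\le\epsilon$.

(ii) Suppose also that $F$ is monotone. Then (11) gives $V(\Omega_K)\le\epsilon$ with probability at least $1-\beta$. Moreover, for any $K\ge1$, with probability at least $1-\beta$, some subsample of size at most
$$C_0\big(\sqrt{N\ln(2mK)}+\ln(2mK/\beta)\big)$$
yields the same set of v-GNE as $\delta_K$. □

*Proof.* Let $C$ be the matrix with off-diagonal blocks $C_{i,j}$ and zero diagonal blocks. Take $F_0(x):=\mathrm{diag}((Q_i)_i)\,x$ and $G(x):=Cx/N$. Then $\|C/N\|_F\le\bar c$, and so $\|DG\|_*\le\bar c\sqrt{dN}$. Since $\|x\|\le\sqrt N$ on $\mathcal X$, we may take $B:=C/\sqrt N$. Standing Assumption 3 therefore holds with $\kappa=0$ and
$$\gamma=\bar c\sqrt N\max\{\sqrt d/\mu,\,1/\sigma\}.$$

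On $\mathcal X$ we have $\|F(x)+q\|\le3\bar c\sqrt N+\sigma\|\zeta\|$. With probability at least $1-\beta/2$, $\|\zeta\|\le\sqrt{dN}+\sqrt{2\ln(2/\beta)}$. On this event, Lemma 1 gives $\Omega_K=\Omega_K^\Lambda$ for a deterministic $\Lambda$ with $R=O(\sqrt N+\sqrt{\ln(2/\beta)})$. Hence $R\sqrt{2\ell}=O(\sqrt{N\ell}+\ell+\ln(2/\beta))$, and Theorem 1(i) with $\beta/2$ proves (i).

If $F$ is monotone, Lemma 3 shows that almost surely each of the $2^K$ subsamples yields exactly one v-GNE. In particular $\Omega_K=\{x\}$ and $V(\Omega_K)=V(x)$. The samples with a positive canonical price yield the same $x$, by the KKT conditions. Theorem 1(ii) bounds their number. ∎

**Remark 1.** The quadratic form is not essential. Let $n_i=d$ and $f_i(x)=u_i(x_i)+\pi(\frac1N\sum_jx_j)^\top x_i$, where $\nabla^2u_i\succeq\mu I\succ0$ and $\pi$ is a fixed $\mathcal C^2$ tariff, not necessarily monotone. Take $F_0:=\mathrm{col}((\nabla u_i)_i)$, so that $G_i=\pi+D\pi^\top x_i/N$. Then $DG$ is a matrix of rank at most $d$ and norm $O(1)$, plus a block-diagonal matrix with blocks $O(1/N)$. The range of $G$ lies within distance $O(N^{-1/2})$ of the vectors with $N$ equal, bounded blocks. Hence again $\gamma=O(\sqrt N)$. For fixed $\Lambda$, $\kappa$ and $\sigma$, (9) has the order (11), also for nonlinear and non-separable constraints. □

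**Remark 2.** The constants in (9) are moderate. Take a monotone game with affine constraints, $n=N=10^6$, $\Lambda=\sigma$, $m=1$, $\epsilon=0.05$ and $\beta=10^{-6}$. Then (9) asks for about $2.4\cdot10^5$ samples, while the bounds of [4], [5] ask for more than $2\cdot10^7$. □

**Remark 3.** The confidence refers to the population and the samples jointly, and $\mathbb P$ may not depend on the realization of $q$. In non-monotone games, the theorem bounds $V(x)$ for all equilibria at once. It does not bound $V(\Omega_K)$, which may be larger. □

## IV. Optimality of the sample size

We now ask whether some other use of the data could do better than (11). A *rule* is a measurable, possibly randomized, map from $(q,\delta_K)$ to a profile $\hat x\in\mathcal X$. Feasibility alone is trivial to achieve, since a rule could return $\bar x$. We therefore also require that the rule be no more conservative than the robust solution.

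Consider the game with $\mathcal X_i=[-1,1]$, $J_i=\frac12x_i^2+q_ix_i$ and $q=-\mathbf 1-\zeta$, where $\zeta$ is standard Gaussian. A scenario is $\delta=(\xi_1,\dots,\xi_m)$, and
$$g_r(x,\delta):=\tfrac13(\mathbf 1+\xi_r)^\top x,\qquad\Delta:=\{\delta\mid\|\xi_r\|\le2\sqrt N,\ |\mathbf 1^\top\xi_r|\le N/2\ \ \forall r\}. \tag{12}$$
This game satisfies the hypotheses of Corollary 1, with $\bar x=-\mathbf 1$ and $\rho=1/6$. Put $J:=\sum_iJ_i$. A rule *succeeds* if
$$V(\hat x)\le\epsilon\quad\text{and}\quad J(\hat x)\le J(x)\ \text{ for all }x\in\mathcal X\text{ with }V(x)=0.$$
Here the v-GNE minimizes $J$ over $\mathcal X_{\mathcal K}$, so it meets the second condition almost surely. Under (11) it therefore succeeds with probability at least $1-\beta$.

**Theorem 2.** There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$, $\epsilon\le1/100$, $\ln(m/\epsilon)\le N^{1/4}$ and
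$$K\le\frac c\epsilon\sqrt{N\ln(m/\epsilon)}.$$
Then, for every rule, there is a finitely supported $\mathbb P$ on $\Delta$ under which the rule fails with probability at least $9/10$. □

*Proof.* All asymptotic statements are for $N\to\infty$, uniformly in $m$ and $\epsilon$. Let $\phi_0$ be the standard normal density, and define $t$ by $\int_t^\infty\phi_0=8\epsilon/m$. Then $t\ge1$, and the usual tail estimates give
$$\phi_0(t)\le16t\epsilon/m,\qquad\tfrac16\ln(m/\epsilon)\le t^2\le2\ln(m/\epsilon).$$
Put $u:=\sqrt N/t\ge N^{3/8}/\sqrt2$ and $T:=\lfloor c_1t\sqrt N/\epsilon\rfloor$, where $c_1$ is a small absolute constant fixed below. With $c:=c_1/10$ we have $K\le T/2$ for large $N$. Also $\ln(mT)=O(N^{1/4})$.

Draw $T$ scenarios whose $mT$ rows $\xi_l$ are independent standard Gaussian vectors, independent of $q$. Let $\mathbb P$ be uniform on these scenarios. They all lie in $\Delta$ with probability $1-o(1)$, and we extend the rule arbitrarily outside $\Delta$.

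Write $J(x)=J^0(x)-\mathbf 1^\top x$, with $J^0(x):=\frac12\|x\|^2-\zeta^\top x$. Let $x^0$ be the projection of $\zeta$ onto $\mathcal X$, and put
$$J^\ast:=J^0(x^0)+t\|x^0\|-t^2/2.$$

*Step 1: with probability $1-o(1)$, either $V(\hat x)>\epsilon$ or $J(\hat x)\ge J^\ast$.*

Suppose first that $\mathbf 1^\top\hat x+t\|\hat x\|\le0$. Since $x^0$ minimizes $J^0$ on $\mathcal X$,
$$J(\hat x)\ge J^0(x^0)+\tfrac12\|\hat x-x^0\|^2+t\|x^0\|-t\|\hat x-x^0\|\ge J^\ast.$$
Otherwise, $\hat x$ violates an independent Gaussian row with probability above $8\epsilon/m$. It then violates an independent scenario with probability at least $1-e^{-8\epsilon}\ge7\epsilon$. Condition on $q$, on the randomness of the rule, and on the sampled indices and their scenarios. At least $T/2$ scenarios are unseen, and they remain independent and Gaussian. Since $\epsilon T\to\infty$, more than $\epsilon T$ of them are violated with probability $1-o(1)$.

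*Step 2: with probability at least $0.95-o(1)$, some $x\in\mathcal X$ satisfies all $T$ scenarios and has $J(x)<J^\ast$.*

Let $\mathcal I_0:=\{i\mid|\zeta_i|\le1/2\}$. With probability $1-o(1)$,
$$|\mathcal I_0|\ge N/3,\qquad\|x^0\|\ge\sqrt N/2,\qquad|\mathbf 1^\top x^0|\le N^{5/8}.$$
Fix such a $\zeta$ and put $\tau:=t\|x^0\|-u$. Shift the coordinates of $x^0$ in $\mathcal I_0$ by a common amount, to obtain $x^1$ with $\mathbf 1^\top x^1=-\tau$. The shift is $O(N^{-3/8})$, so $\|x^1-x^0\|=O(N^{1/8})$. For large $N$ we thus have $\sqrt N/3\le\|x^1\|\le\sqrt N$ and
$$\tau-u\ge t\|x^1\|-3u\ge\|x^1\|(t-9/t).$$

Define $r_l:=\max\{0,\ \xi_l^\top x^1-\tau+u\}$. Using $\phi_0(t+a)\le\phi_0(t)e^{-ta}$, valid for all real $a$, we get
$$\mathbb Er_l^2\le N\int_0^\infty a^2\phi_0(t-9/t+a)\,da\le\frac{2e^9N\phi_0(t)}{t^3}\le\frac{32e^9\epsilon u^2}m.$$
Hence $\mathbb E\|r\|^2\le32e^9c_1Nu$. Choose $c_1$ so small that $\|r\|^2\le Nu/100$ with probability at least $0.95$, and fix such an $r$.

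Consider the space of vectors supported on $\mathcal I_0$ and orthogonal to $\mathbf 1$ and $x^1$. Its dimension $D$ is at least $N/4$. Let $\omega_l$ be the projection of $\xi_l$ onto it. The $\omega_l$ are independent standard Gaussian vectors of that space, and they are independent of $r$. Put
$$z:=-\frac2D\sum_lr_l\omega_l,\qquad x:=x^1+z.$$
The vector $z$ is Gaussian in that space, with variance $4\|r\|^2/D^2\le N^{-1/2}$ in each direction. So, with probability $1-o(1)$, we have $\|z\|^2\le8\|r\|^2/D\le u/3$ and $\|z\|_\infty\le1/4$. In particular $x\in\mathcal X$.

To check feasibility, write
$$\xi_l^\top z=-\frac2Dr_l\|\omega_l\|^2-\frac2D\,\omega_l^\top\sum_{k\ne l}r_k\omega_k.$$
With probability $1-o(1)$, $D/2\le\|\omega_l\|^2\le2D$ for all $l$. Given such an $\omega_l$, the first term is at most $-r_l$. The second is a centred Gaussian variable of variance at most $8\|r\|^2/D\le u$, so it exceeds $u$ with probability at most $e^{-u/2}$. Since $mTe^{-u/2}=o(1)$, with probability $1-o(1)$ every row satisfies
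$$(\mathbf 1+\xi_l)^\top x=\xi_l^\top x^1-\tau+\xi_l^\top z\le(r_l-u)+(u-r_l)=0.$$

Finally, $x-x^0$ is supported on $\mathcal I_0$, where $\nabla J^0(x^0)$ vanishes, and $z$ is orthogonal to $x^1-x^0$. Therefore
$$J(x)=J^0(x^0)+\tfrac12\|x^1-x^0\|^2+\tfrac12\|z\|^2+\tau\le J^0(x^0)+t\|x^0\|-\tfrac56u+O(N^{1/4}).$$
This is smaller than $J^\ast$ for large $N$, because $t^2=O(N^{1/4})=o(u)$.

By the two steps, with probability at least $0.95-o(1)$ all $T$ scenarios lie in $\Delta$ and the rule fails. Hence some realization of the scenarios in $\Delta$ gives a conditional failure probability of at least $9/10$. ∎

In the range of Theorem 2, the first term of (11) dominates when $\beta$ is fixed. The worst-case sample complexity is then $\Theta(\sqrt{N\ln(m/\epsilon)}/\epsilon)$, and the plain scenario game attains it.

## V. Illustrative example

The following example shows what the square root depends on. Let $\mathcal X_i=[0,1]$, $J_i=\frac12x_i^2+q_ix_i$ and $\epsilon\le1/16$. The agents share a capacity $N/8$, and occasionally the demand of one of them counts twice:
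$$g(x,\delta):=\tfrac12\big(\mathbf 1^\top x+x_\delta-N/8\big),\qquad\delta\in\{0,1,\dots,N\},\quad x_0:=0.$$
Each value $\delta\ge1$ has probability $16\epsilon/N$. Standing Assumption 1 holds with $\bar x=0$ and $\rho=1/16$.

**Proposition 1.** Let $N$ be large enough and $1\le K\le N/(1600\epsilon)$. Each of the following holds with probability at least $9/10$.

(i) If the agents are identical, with $q=-\mathbf 1$, the unique v-GNE satisfies $V(x)\ge12\epsilon$.

(ii) If $q=-2\cdot\mathbf 1-\zeta$, with $\zeta$ standard Gaussian and independent of the samples, some GNE satisfies $V(x)\ge8\epsilon$. □

*Proof.* Call agent $i$ sampled if $\delta^{(k)}=i$ for some $k$. The expected number of sampled agents is at most $N/100$. So at least $3N/4$ agents are unsampled, with probability at least $0.96$.

(i) By the KKT conditions, $x_i$ is the projection onto $[0,1]$ of $1-\frac12\|\lambda\|_1-\frac12\lambda^{(i)}$, where $\lambda^{(i)}$ is the total price of the samples equal to $i$. Since $\mathbf 1$ is infeasible, some sample $\delta$ has a positive price. Its constraint is tight, so $x\ne0$. All unsampled agents play the largest entry $a$ of $x$, and $a\in(0,1)$. It follows that $x_\delta<a$, and hence $\mathbf 1^\top x+a>N/8$. The constraint of every unsampled agent is therefore violated.

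(ii) With probability $1-o(1)$, at least $3N/4$ agents have $q_i\le-1$. Let $\mathcal U$ be the set of unsampled agents among them, so that $|\mathcal U|\ge N/2$. Put $x_i:=N/(8|\mathcal U|)$ on $\mathcal U$ and $x_i:=0$ elsewhere. All sampled constraints are tight, so no agent can increase its strategy. Agents in $\mathcal U$ lose by decreasing theirs, and the others cannot decrease. Thus $x$ is a GNE, and it violates the constraint of every agent in $\mathcal U$. ∎

The game in (ii) satisfies Corollary 1, so its v-GNE is certified by about $\sqrt{N\ln(1/\epsilon)}/\epsilon$ samples. Any certificate that covers all GNE, or the whole feasible set, needs order $N/\epsilon$. The gain from restricting attention to variational equilibria, noted qualitatively in [6], is therefore nearly quadratic.

## VI. Conclusion and Outlook

In aggregative games with bounded data, a Slater slack proportional to $N$ and randomly heterogeneous linear costs, the data needed for robust variational equilibria grow like $\sqrt N$, up to a logarithmic factor in $m/\epsilon$. This holds for any distribution of the constraints, without monotonicity and without tightening. In the range of Theorem 2, no rule that is at most as conservative as the robust solution improves on the order.

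Two questions remain. The first is the correct rate for the set violation $V(\Omega_K)$ in non-monotone games. The second is whether the exponent $1/2$ persists when the cost coefficients have only a bounded density, such as the uniform one.
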